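# Reducing Tobit Regression to the Gaussian Linear Model in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* Likelihood theory for the Tobit model has been confined to fitted dimensions far below the sample size. We show that, almost up to the sample size, the model can be converted into a Gaussian linear model at a vanishing relative cost in Fisher information. We assume normal errors, a bounded standardized index, an unknown scale in a compact range, and a fixed design whose largest leverage $h$ satisfies $h\log^7 n\to0$. For balanced designs this allows $p=o(n/\log^7n)$ coefficients, with no sparsity. We construct a randomized estimator of the whole parameter vector that is asymptotically normal in total variation. Its precision matrix is observed and equals $1+o(1)$ times the Fisher information. Conversely, near any parameter value, one normal vector carrying $1+o(1)$ times that information reproduces the entire censored sample. It follows that every linear hypothesis, with any number of restrictions, has a chi-square test with correct asymptotic size and asymptotically maximin power. Larger $p$ is covered when a consistent variable selector is available. A one-way layout shows that $h\to0$ alone does not suffice for the reduction.

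*Key words and phrases:* censoring, comparison of experiments, high-dimensional inference, hypothesis testing.

## 1. Introduction

Laboratory assays report a concentration only above a detection limit, and the studies that use them now record hundreds of predictors. In HIV research, for example, viral load is left-censored, and one wants to know whether a large group of viral mutations affects it. Jacobson and Zou (2025) treat such questions as linear hypotheses in the Tobit model (Tobin, 1958). Building on Shi et al. (2019), they obtain chi-square approximations for partial penalized tests when $(s+m)^3\log(s+m)=o(n)$, where $m$ coefficients are tested and $s$ others are nonzero. They leave larger $m$ open. Ham, Yu and Jacobson (2026) carry the approach over to streaming data.

Without censoring, no such growth condition is needed. The least squares estimator is exactly normal in every dimension below $n$, and linear hypothesis tests, simultaneous intervals and fixed-design knockoffs all rest on that fact. We ask whether the same structure can be recovered from censored data without giving up efficiency.

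Earlier work gives parts of an answer. Sun and Taylor (2014) obtain conditional pivots for single Tobit coefficients. In exponential families, normality of contrasts of the maximum likelihood estimator generally requires $p^2/n\to0$ (Portnoy, 1988). For a low-dimensional target, bias correction goes further. The jackknife reaches roughly $p=n^{2/3}$ (Lin et al., 2024), and corrections of higher fixed order reach $p=n^a$ for any $a<1$ (Koltchinskii and Li, 2023; Bonhomme, Jochmans and Weidner, 2024). Normal approximation of a whole experiment, in the sense of Le Cam (1986), covers all decision problems at once. The classical results of this kind stop at an effective dimension of about $\sqrt n$ (Grama and Nussbaum, 1998; Carter, 2002).

Our main finding is that this barrier disappears in the Tobit model once a factor $1+o(1)$ in information is conceded. Suppose the standardized index is bounded, the scale lies in a compact range, and the largest leverage is $o(\log^{-7}n)$. Then the censored sample can be turned into a normal vector centered at the true parameter, with essentially the full Fisher information (Theorem 1). Locally, a normal vector with slightly more information can be turned back into the censored sample (Theorem 2). The power function derived by Jacobson and Zou (2025) is therefore attainable for every number of restrictions, and it is the maximin power (Theorem 4). Some logarithmic factor in the leverage condition is necessary (Theorem 3).

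The construction starts from Olsen's (1978) parameterization, in which each log-likelihood term is quadratic apart from one scalar function. We attach rare pseudo-observations to the data, and their likelihood cancels the nonquadratic part to all orders. We then add a small normal observation that makes the Hessian deterministic. The resulting likelihood is that of a normal shift model.

Several tools are borrowed. Unbiased estimation of entire functions through imaginary noise appears in Stefanski (1989). Rejection sampling is used to convert between models by Brennan, Bresler and Huleihel (2018) and Lou, Bresler and Pananjady (2024), typically at a logarithmic cost in noise variance. Completing a random variance to a fixed one is a device from martingale limit theory (Bolthausen, 1982). Our starting values use Gaussian data splitting (Rasines and Young, 2023; Leiner et al., 2025), and our impossibility result uses a pair of priors in the manner of Cai and Low (2011). To our knowledge, the likelihood completion and the resulting two-sided comparison are new.

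Section 2 sets up the testing problem. Section 3 states the reduction, and Section 4 derives the tests. Section 5 gives the algorithm, and Section 6 discusses limitations. Proofs and supporting lemmas are in Sections S.1 and S.2.

## 2. Testing Setup

We observe $y_i=\max\{y_i^*,0\}$ for $i=1,\dots,n$, where $n\ge3$, $y_i^*=x_i'\beta+\sigma\varepsilon_i$, and the $\varepsilon_i$ are independent standard normal variables. The $n\times p$ design matrix $X$ is fixed, has full column rank and may contain an intercept. Both $\beta$ and $\sigma$ are unknown.

Following Olsen (1978), put $\delta=\beta/\sigma$, $\gamma=1/\sigma$ and $\theta=(\delta',\gamma)'$. Let $\mathbf C$ be an $r\times p$ matrix of rank $r$. As Jacobson and Zou (2025) observe, the hypothesis $\mathbf C\beta=t$ is also linear in $\theta$:
$$\mathrm H_0:\ \mathbf C^*\theta=0,\qquad \mathbf C^*=[\,\mathbf C\ \ {-t}\,].\tag{2.1}$$
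We allow every $r$ from $1$ to $p$.

## 3. Gaussian Reduction of the Tobit Model

### 3.1 Tobit likelihood

Let $V_i$ be the $(p+1)\times2$ matrix with $V_i'\theta=(x_i'\delta,\gamma)'$. With $a=x_i'\delta$, the log-likelihood of one observation is $\log\Phi(-a)$ if $y=0$. If $y>0$, it is $\log\gamma-(\gamma y-a)^2/2$ up to a constant.

Fix a reference value $\theta_0$ and write $u=\theta-\theta_0$, $(a_0,\gamma_0)'=V_i'\theta_0$ and $v=V_i'u$. We suppress the row index when only one row is involved. Let $\psi(y)$ and $H(y)$ be the gradient and negative Hessian of the log-likelihood at $(a_0,\gamma_0)$. By concavity, $H(y)$ is positive semidefinite.

Put $l_1(z)=\log\Phi(-a_0-z)$ and $l_2(z)=\log(\gamma_0+z)$, and define
$$1+R_j(z)=\exp\{l_j(z)-l_j(0)-l_j'(0)z-l_j''(0)z^2/2\}.$$
Let $j(y)=1$ if $y=0$ and $j(y)=2$ otherwise. The law $P_v$ of the observation satisfies the exact identity
$$\frac{dP_v}{dP_0}(y)=\exp\{v'\psi(y)-v'H(y)v/2\}\,\{1+R_j(v_j)\},\qquad j=j(y).\tag{3.1}$$
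Since $e^{l_j}$ is entire, $R_j$ extends to an entire function. It vanishes to third order at zero.

### 3.2 Notation

Write $L=\log n$ and
$$h=\max_i x_i'(X'X)^{-1}x_i,\qquad G=\sum_iV_iV_i'=\operatorname{diag}(X'X,n),\qquad \|u\|_X=\max_i\|V_i'u\|.$$
Here $\|\cdot\|$ is the Euclidean or spectral norm. The norm $\|\cdot\|_{\rm TV}$ of a signed measure is its total absolute mass, and distances between laws refer to this norm. The relation $\preceq$ is the positive semidefinite order. A *kernel* is a randomized map that does not depend on $\theta$.

For $A\succeq0$, let $\mathcal N_u(A)=N(Au,A)$. This is a normal observation of $u$ with precision $A$. Let $J(\theta)$ be the Fisher information of the sample, and $J_{\mathcal I}(\theta)$ that of the rows in $\mathcal I$.

### 3.3 Assumptions

Let $\Theta(B)=\{\theta:\max_i|x_i'\delta|\le B,\ B^{-1}\le\gamma\le B\}$.

**(A1)** $\theta\in\Theta(B)$ for a known constant $B\ge2$.

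**(A2)** $\rho:=(h\log^7n)^{1/3}\le c_0$, where $c_0>0$ is a sufficiently small constant depending only on $B$.

Throughout, $c$ and $C$ are positive constants depending only on $B$. Since $h\ge p/n\ge 1/n$, condition (A2) forces $n$ to be large. The information in one observation is a smooth, positive definite function of $(a,\gamma)$. Hence, on $\Theta(2B)$,
$$V_iV_i'\preceq hG,\qquad cG\preceq J(\theta)\preceq CG,\qquad \pm\{J(\theta)-J(\theta_0)\}\preceq C\|\theta-\theta_0\|_X\,G.\tag{3.2}$$

Conditions (A3) and (A4) of Jacobson and Zou (2025) bound the index and the entries of the design, and they bound the smallest eigenvalue of the active design from below. They give $h=O((s+m)/n)$ for the active columns. In that setting $\rho\to0$ whenever $(s+m)\log^7n=o(n)$.

### 3.4 Comparison with the Gaussian model

**Theorem 1.** *Suppose that* (A1) *and* (A2) *hold. Algorithm 1 returns a vector $\hat\theta$ and a positive definite matrix $\hat\Lambda$ such that*
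$$\big\|\operatorname{Law}\{\hat\Lambda,\ \hat\Lambda^{1/2}(\hat\theta-\theta)\}-\operatorname{Law}(\hat\Lambda)\otimes N(0,I_{p+1})\big\|_{\rm TV}\le C\rho.$$
*With probability at least $1-1/n$,*
$$(1-C\rho)J(\theta)\preceq\hat\Lambda\preceq(1+C\rho)J(\theta).\tag{3.3}$$

The next result shows that the Gaussian model with information $J(\theta)$ is the right benchmark.

**Theorem 2.** *Suppose that* (A2) *holds and $\theta_0\in\Theta(B)$. There is a kernel that maps*
$$N\big(\theta,\ \{(1+C\rho)J(\theta_0)\}^{-1}\big)$$
*to within $1/n$ of the law of $(y_1,\dots,y_n)$, for every $\theta$ with $\|\theta-\theta_0\|_X\le(h\log n)^{1/3}$.*

This neighborhood is much wider than the estimation error, which is of order at most $(h\log n)^{1/2}$ in the same norm. The two theorems do not assert Le Cam equivalence in the classical sense. Their precision matrices differ by a factor $1+O(\rho)$, which matters in total variation when $\rho\sqrt p$ is large. It does not affect the asymptotic size or power of the tests below.

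**Theorem 3.** *Consider the one-way layout with $p$ groups of size $k=\lfloor(\log p)^{1/3}\rfloor$, so that $n=pk$ and $h\sim(\log n)^{-1/3}$. Let $\bar\delta=p^{-1}\sum_g\delta_g$. Every sequence of estimators $\tilde\delta$, randomized or not, satisfies*
$$\liminf_{p\to\infty}\ \sup_{\theta\in\Theta(B)}P_\theta\big(\sqrt n\,|\tilde\delta-\bar\delta|\ge e^k\big)\ge1/2.$$

An asymptotically normal vector with precision at least $cJ(\theta)$ would estimate $\bar\delta$ at rate $n^{-1/2}$. Thus $h\to0$ does not guarantee a Gaussian reduction, even one that loses a constant fraction of the information.

## 4. Tobit Tests

### 4.1 Testing procedure

Define
$$T_W=(\mathbf C^*\hat\theta)'(\mathbf C^*\hat\Lambda^{-1}\mathbf C^{*\prime})^{-1}\mathbf C^*\hat\theta.$$
Reject (2.1) when $T_W$ exceeds $\chi^2_\alpha(r)$, the upper $\alpha$ quantile of $\chi^2(r)$. One pair $(\hat\theta,\hat\Lambda)$ serves for all hypotheses.

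### 4.2 Size, power and optimality

Let
$$\nu(\theta)=(\mathbf C^*\theta)'\{\mathbf C^*J(\theta)^{-1}\mathbf C^{*\prime}\}^{-1}\mathbf C^*\theta,\qquad \Pi_\alpha(r,\nu)=P\{\chi^2(r,\nu)>\chi^2_\alpha(r)\}.$$
The quantity $\nu(\theta)$ is the noncentrality parameter in Theorem 2 of Jacobson and Zou (2025).

**Theorem 4.** *Fix $\alpha\in(0,1)$, and consider any sequence of designs with $\rho\to0$ and any sequence of hypotheses* (2.1).

*(a) At every null point in $\Theta(B)$, the law of $T_W$ is within $C\rho$ of $\chi^2(r)$. Moreover,*
$$\sup_{\theta\in\Theta(B)}\big|P_\theta\{T_W>\chi^2_\alpha(r)\}-\Pi_\alpha(r,\nu(\theta))\big|\to0.$$

*(b) Let $\theta_0\in\Theta(B/2)$ be a sequence of null points, and let $0<\nu_n=O(\sqrt r)$. Take any tests whose rejection probability at $\theta_0$ is at most $\alpha+o(1)$. Then there are $\theta_n\in\Theta(B)$ with $\nu(\theta_n)/\nu_n\to1$ at which their power is at most $\Pi_\alpha(r,\nu_n)+o(1)$.*

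The range in (b) is the relevant one, since $\Pi_\alpha(r,\nu)\to1$ when $\nu/\sqrt r\to\infty$. Other Gaussian procedures transfer in the same way.

**Corollary 1.** *Suppose that* (A1) *and* (A2) *hold, and consider a loss with values in $[0,1]$. Suppose a procedure for the model $N(\theta,\Lambda^{-1})$, with $\Lambda$ known, has risk at most $\mathcal R$ at $\theta$ for every $\Lambda$ in the range* (3.3). *Applied to $(\hat\theta,\hat\Lambda)$, it has risk at most $\mathcal R+C\rho$.*

This covers the noncoverage probability of simultaneous intervals. It also covers the false discovery rate of fixed-design knockoffs (Barber and Candès, 2015), since $\delta_j=0$ exactly when $\beta_j=0$.

**Corollary 2.** *Allow any number of predictors. Suppose that $\beta$ is supported on $\mathcal M\cup\mathcal S$, that the hypothesis involves only $\beta_{\mathcal M}$, and that* (A1) *and $\rho\to0$ hold for the columns in $\mathcal M\cup\mathcal S$. If $P(\hat{\mathcal S}=\mathcal S)\to1$, the test computed from the columns in $\mathcal M\cup\hat{\mathcal S}$ rejects with probability $\Pi_\alpha(r,\nu(\theta))+o(1)$. Here $\nu$ is computed in the submodel $\mathcal M\cup\mathcal S$.*

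The selector may use the same data as the test. Its consistency is an assumption of the corollary.

## 5. Implementation Details

The constants $K,C_1,C_2,C_3$ below depend only on $B$. The proofs choose them in that order, and choose $c_0$ last. Put
$$M=L^{5/2}/\rho,\qquad \eta=C_1hL=C_1L^{3/2}/M^3,\qquad \epsilon=\eta M^2=C_1\rho/L,$$
where $C_1\ge16$. Note that $\sqrt L/M=\rho/L^2=(hL)^{1/3}$.

We often *split* a normal observation. If $A\succeq\sum_kU_kU_k'$, a kernel turns a draw from $\mathcal N_u(A)$ into independent draws $Z_k\sim N(U_k'u,I)$. To see this, add one more $U_k$ so that equality holds. Then $\sum_kU_kZ_k\sim\mathcal N_u(A)$ is sufficient for $u$, so we can sample the $Z_k$ from their conditional law given this sum.

### 5.1 Completing the likelihood

For a standard normal $\zeta$, define the real function
$$W_j(b)=E\,R_j(b/M^2+\mathrm i\zeta/M).$$
It is an unbiased estimator of $R_j(z)$ when $b\sim N(M^2z,M^2)$. Given $y$, we draw a pair $(\iota,b)\in\{0,1\}\times\mathbb R$ from the law proportional to
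$$(1-\eta)\,[\text{unit mass at }(0,0)]+1\{\iota=1,\ |b|\le KM\sqrt L\}\,\{\eta+W_j(b)\}\,N(M^2v_j,M^2)(db),\tag{5.1}$$
where $j=j(y)$. Let $e_1,e_2$ be the coordinate vectors of $\mathbb R^2$. For $\omega=(y,\iota,b)$, put
$$S(\omega)=\psi(y)+be_j,\qquad A(\omega)=H(y)+\iota M^2e_je_j'.$$

The normalizing constant of (5.1) is almost exactly $1+R_j(v_j)$, so it cancels the last factor of (3.1). The likelihood ratio of $\omega$ is then essentially $\exp(v'S-v'Av/2)$. Because $R_j$ vanishes to third order, a pseudo-observation of precision $M^2$ is needed only with probability about $M^{-3}$, up to logarithms. This is why the cost in information vanishes.

### 5.2 Starting values

Sampling from (5.1) requires a small supply of normal observations of $u$. We obtain this supply, and $\theta_0$, from two small folds. Put $q=C_3\rho$, $\tau=1/(3\sqrt L)$ and
$$f(\gamma)=\frac{\gamma}{1+\tau^2\gamma^2},\qquad \varphi(\theta)=f(\gamma)\theta,\qquad \varsigma^2(\gamma)=\frac1{\tau^2(1+\tau^2\gamma^2)}.$$

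**Algorithm 1.**

1. Independently assign each row to fold 1 with probability $q$, to fold 2 with probability $q$, and otherwise to $\mathcal I$.
2. In each fold $k=1,2$, draw standard normal $\zeta_i$ and set $\tilde y_i=y_i+\tau\zeta_i$. Using the rows with $1\le\tilde y_i\le2$, regress $-\zeta_i/\tau$ on $(x_i',-\tilde y_i)'$. Call the least squares coefficient $\hat\varphi_k$ and the Gram matrix $F_k$.
3. Set $\theta_0=\varphi^{-1}(\hat\varphi_1)$ and $\Lambda=J_{\mathcal I}(\theta_0)+3C_2\epsilon G$. Let $\dot\varphi$ be the Jacobian of $\varphi$ at $\theta_0$, and let $\varsigma_0=\varsigma(\gamma_0)$. Treat $\varsigma_0^{-2}\dot\varphi'F_2(\hat\varphi_2-\hat\varphi_1)$ as a draw from $\mathcal N_u(\varsigma_0^{-2}\dot\varphi'F_2\dot\varphi)$. Split it into two *seeds*, $\mathcal N_u(C_2\epsilon G)$ and $\mathcal N_u(4C_2\epsilon G)$.
4. For $i\in\mathcal I$, draw independent $N_i$ with $P(N_i\ge k)=\{2\eta/(1+\eta)\}^k$. Split the first seed to give each row $N_i$ draws from $N(M^2V_i'u,M^2I_2)$. Use coordinate $j=j(y_i)$ of these draws as successive proposals $b$. Accept each with probability $1\{|b|\le KM\sqrt L\}\{\eta+W_j(b)\}/(2\eta)$. Set $(\iota_i,b_i)=(1,b)$ for the first accepted proposal, or $(0,0)$ if there is none.
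5. Write $S_i,A_i$ for the values of $S,A$ in row $i$. Set $\Delta=\Lambda-\sum_{i\in\mathcal I}V_iA_iV_i'$, and obtain $\Xi\sim\mathcal N_u(\Delta)$ from the second seed.
6. Set $\bar S=\sum_{i\in\mathcal I}V_iS_i+\Xi$. Return $\hat\Lambda=\Lambda$ and $\hat\theta=\theta_0+\Lambda^{-1}\bar S$.

If $\theta_0$ is undefined or lies outside $\Theta(2B)$, return $\hat\Lambda=G$ and $\hat\theta=0$. If any other operation cannot be carried out, return $\hat\Lambda=\Lambda$ and $\hat\theta=0$. The algorithm uses linear algebra, random draws and one-dimensional Gaussian integrals. It needs no iterative optimization.

## 6. Concluding Remarks

For designs with small leverage and a bounded index, censoring affects the attainable size and power of linear hypothesis tests only through the Fisher information. This holds almost up to linear dimension.

Several limitations remain. Theorems 1 and 3 place the critical leverage between $(\log n)^{-7}$ and $(\log n)^{-1/3}$, and we have not found the exact exponent. The estimator is randomized and its constants are conservative, so we make no claim about performance at moderate sample sizes. Normality of the errors is used throughout. When $p>n$, our results require consistent selection.

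## Supplementary Material

### S.1 Proofs of the main results

We first analyze Steps 4–6 with $\theta_0$ and $\mathcal I$ held fixed.

**Proposition 1.** *Suppose that* (A2) *holds, $\theta_0\in\Theta(2B)$ and $\|u\|_X\le\sqrt L/M$.*

*(a) If the two seeds have exactly their stated laws and are independent of each other and of $(y_i)_{i\in\mathcal I}$, then the law of $\bar S$ is within $1/n$ of $\mathcal N_u(\Lambda)$.*

*(b) There is a kernel that maps $\mathcal N_u(\Lambda)$ to within $1/n$ of the law of $(y_i)_{i\in\mathcal I}$, for all such $u$.*

*Proof.* Consider the ideal algorithm, in which the proposals are supplied directly and $\Xi$ is supplied whenever $\Delta\succeq0$. By Lemma 2(a), the acceptance probabilities lie in $[0,1]$.

Step 4 is equivalent to repeating the following round until it returns a value. With probability $(1-\eta)/(1+\eta)$, return $(0,0)$. Otherwise draw a proposal, and return it if accepted. The output therefore has the law (5.1). So the $\omega_i$ are independent, with the laws $\bar Q_{V_i'u}$ of Lemma 2.

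*The seeds suffice.* We have $\|H(y)\|\le C(1+y^2)$. Its expectation under $P_v$ differs from the information at $(a_0,\gamma_0)$ by at most $C\|v\|$. Lemma 1 with $\kappa=\lambda=C$ therefore gives the first relation in
$$\pm\Big\{\sum_{\mathcal I}V_iH(y_i)V_i'-J_{\mathcal I}(\theta_0)\Big\}\preceq C_2\epsilon G,\qquad M^2\sum_{\mathcal I}N_iV_iV_i'\preceq C_2\epsilon G.\tag{S.1}$$

For the second, $k^d\le d!\,e^k$ gives $EN_i^d\le C\eta\,d!$ for all $d\ge1$. Apply Lemma 1 with $\kappa=C\epsilon$ and $\lambda=M^2$, and use $M^2hL\le\epsilon$. Thus, for a suitable $C_2\ge1$, (S.1) holds with probability at least $1-2n^{-2}$.

Since $\iota_i\le N_i$, (S.1) implies
$$\epsilon G\preceq\Delta\preceq4C_2\epsilon G.\tag{S.2}$$
Both splits are possible on this event. Hence the actual and ideal outputs differ in law by $O(n^{-2})$.

*The output is normal.* Number the rows of $\mathcal I$ as $1,\dots,n'$, and let $\Delta_i=\Lambda-\sum_{k\le i}V_kA_kV_k'$. These matrices decrease with $i$. With $\Omega$ as in Lemma 2, define the decreasing events
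$$E_i=\{\omega_1,\dots,\omega_i\in\Omega,\ \Delta_i\succeq\epsilon G\}.$$
By (S.2) and Lemma 2(b), $P(E_{n'}^c)=O(n^{-2})$.

Let $\mathcal H_i$ be the law of $\sum_{k\le i}V_kS_k$ plus a conditionally independent draw from $\mathcal N_u(\Delta_i)$, restricted to $E_i$. Define $\mathcal H_i'$ in the same way, restricted instead to $E_{i-1}\cap\{\omega_i\in\Omega\}$. Then $\mathcal H_0=\mathcal N_u(\Lambda)$ and
$$\|\mathcal H_i-\mathcal H_i'\|_{\rm TV}\le P(E_{i-1}\setminus E_i).$$

Put $m_0=16M^2L$, so that $m_0h\le\epsilon$. On $E_{i-1}$, the matrix $D=\Delta_{i-1}-m_0V_iV_i'$ is positive semidefinite by (3.2). We have
$$\Delta_{i-1}=D+V_i(m_0I_2)V_i',\qquad \Delta_i=D+V_i(m_0I_2-A_i)V_i'.$$
In particular $\Delta_i\succeq0$ when $\omega_i\in\Omega$, so $\mathcal H_i'$ is well defined.

Condition on the first $i-1$ rows. Both $\mathcal H_{i-1}$ and $\mathcal H_i'$ contain the same shift and the same independent summand $\mathcal N_u(D)$. The remaining summands are the images under $V_i$ of the two measures compared in Lemma 3. Hence $\|\mathcal H_i'-\mathcal H_{i-1}\|_{\rm TV}\le CLn^{-4}$. Summing over $i$ gives
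$$\|\mathcal H_{n'}-\mathcal N_u(\Lambda)\|_{\rm TV}=O(n^{-2}),\tag{S.3}$$
which proves (a).

*The converse.* Form the product of the measures $Q_{V_i'u}$ of Lemma 2, restrict it to $E_{n'}$, and adjoin $\Xi\sim\mathcal N_u(\Delta)$. Call the result $\mathbb Q_u$. By Lemma 2(b), it is within $O(n^{-3})$ of the ideal law restricted to $E_{n'}$.

The set $E_{n'}$ does not depend on $u$, so exactly
$$\frac{d\mathbb Q_u}{d\mathbb Q_0}=\exp\Big\{u'\bar S-\tfrac12u'\Big(\sum_{\mathcal I}V_iA_iV_i'+\Delta\Big)u\Big\}=\exp\{u'\bar S-u'\Lambda u/2\}.$$
The conditional law of $(y_i)_{i\in\mathcal I}$ given $\bar S$ under $\mathbb Q_u$ is therefore free of $u$. Take it as the kernel. It maps the $\bar S$-marginal of $\mathbb Q_u$ to its $y$-marginal. The first is within $O(n^{-2})$ of $\mathcal N_u(\Lambda)$ by (S.3). The second is within $O(n^{-2})$ of the Tobit law. ∎

**Proof of Theorem 1.** With probability at least $1-2n^{-3}$, every $|\tau\zeta_i|$ is less than one. On this event, Step 2 gives the same result if $y_i$ is replaced by $y_i^*$, because a retained row has a positive response in either version. We analyze the version with $\tilde y_i=y_i^*+\tau\zeta_i$.

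*The two regressions.* Given the fold labels and all the $\tilde y_i$, the variables $-\zeta_i/\tau$ are independent and normal. Their means are
$$\frac{x_i'\beta-\tilde y_i}{\sigma^2+\tau^2}=(x_i',-\tilde y_i)\varphi(\theta),$$
and their variance is $\varsigma^2(\gamma)$. Thus, conditionally, $\hat\varphi_1$ and $\hat\varphi_2$ are independent with
$$\hat\varphi_k\sim N\big(\varphi(\theta),\ \varsigma^2(\gamma)F_k^{-1}\big).\tag{S.4}$$

Write $F_k=\sum_iV_iY_iV_i'$, where $Y_i=(1,-\tilde y_i)'(1,-\tilde y_i)$ if row $i$ is retained in fold $k$, and $Y_i=0$ otherwise. The density of $\tilde y_i$ is bounded below on $[1,2]$, so $cqI_2\preceq EY_i\preceq5qI_2$. Apply Lemma 1 to these matrices and to the fold indicators. Since $hL/q$ is small, with probability $1-O(n^{-2})$ we get
$$cqG\preceq F_k\preceq CqG,\qquad \sum_{i\notin\mathcal I}V_iV_i'\preceq3qG.\tag{S.5}$$

*The reference value.* By (S.4), (S.5) and $\varsigma^2\le9L$, with probability $1-O(n^{-2})$ we have $\|\hat\varphi_1-\varphi(\theta)\|_X\le CL\sqrt{h/q}$, and the error in the last coordinate is at most $CL/\sqrt{nq}$. The maps $\gamma\mapsto\gamma f(\gamma)$ and $(a,\gamma)\mapsto f(\gamma)(a,\gamma)$ have Lipschitz inverses on the relevant compact sets, uniformly in $\tau\le1$. For large $C_3$, therefore, $\theta_0\in\Theta(2B)$ and
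$$\|u\|_X\le CL\sqrt{h/q}\le\rho/L^2,\qquad |u_\gamma|\le CL/\sqrt{nq},\tag{S.6}$$
where $u_\gamma=\gamma-\gamma_0$. Relations (3.2), (S.5) and (S.6) give (3.3).

*The seeds.* Condition on the fold labels, on fold 1, and on the $\tilde y_i$ of fold 2, and suppose that (S.5) and (S.6) hold. This fixes $\theta_0$ and $\Lambda$. We have $\dot\varphi u=f(\gamma_0)u+f'(\gamma_0)u_\gamma\theta_0$, and
$$e:=\varphi(\theta)-\varphi(\theta_0)-\dot\varphi u=\{f(\gamma)-f(\gamma_0)\}u+\{f(\gamma)-f(\gamma_0)-f'(\gamma_0)u_\gamma\}\theta_0.$$
Hence $\|G^{1/2}e\|\le\sqrt n\|e\|_X\le C\sqrt n\,|u_\gamma|\,\|u\|_X$. By Pinsker's inequality, the distance from the law of $\hat\varphi_2-\hat\varphi_1$ to $N(\dot\varphi u,\varsigma_0^2F_2^{-1})$ is at most
$$C\sqrt{q/L}\,\|G^{1/2}e\|+C\sqrt p\,|u_\gamma|\le C\rho.$$
The last step uses (S.6) and $p/n\le h$.

The last coordinate of $\dot\varphi u$ equals $2\gamma_0(1+\tau^2\gamma_0^2)^{-2}u_\gamma$. So for every vector $u$, we have $\sqrt n|u_\gamma|\le C\|G^{1/2}\dot\varphi u\|$. Since $\|G^{1/2}\theta_0\|\le C\sqrt n$, the formula for $\dot\varphi u$ then gives $\|G^{1/2}u\|\le C\|G^{1/2}\dot\varphi u\|$. Consequently
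$$\varsigma_0^{-2}\dot\varphi'F_2\dot\varphi\succeq c(q/L)G\succeq5C_2\epsilon G$$
when $C_3$ is large.

The split in Step 3 is therefore possible. The pair of seeds is within $C\rho$ of its stated law and is independent of $(y_i)_{i\in\mathcal I}$. By Proposition 1(a), the conditional law of $\hat\theta$ is within $C\rho$ of $N(\theta,\Lambda^{-1})$. Averaging over the conditioning variables completes the proof. ∎

**Proof of Theorem 2.** Take $\mathcal I=\{1,\dots,n\}$. By (3.2), $\Lambda\preceq(1+C\rho)J(\theta_0)$. The given normal vector can thus be centered at $\theta_0$ and split to give $\mathcal N_u(\Lambda)$. Apply Proposition 1(b). ∎

**Proof of Theorem 3.** Set $\gamma=1$. Let $\ell_a$ be the likelihood ratio of one group with index $a$ against index zero, and let $\|\cdot\|_2$ be the $L^2$ norm under index zero. The function $\ell_a$ is the conditional expectation of $\exp(a\sum_i y_i^*-ka^2/2)$ given the censored data. It is therefore entire in $a$, and $\|\ell_a\|_2\le e^{k|a|^2/2}$.

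Put $b=3\sqrt k$. If some observation is uncensored, both $\ell_{-b}$ and $\ell_{-2b}$ lie in $[0,2^ke^{-b^2/2}]$. Otherwise they equal $\{2\Phi(b)\}^k$ and $\{2\Phi(2b)\}^k$. In both cases
$$|\ell_{-b}-\ell_{-2b}|\le k2^ke^{-b^2/2}\le e^{-3k}.$$

Let $d=700k^2$. Take equally spaced nodes $-1=a_0<\dots<a_d=1$ with Lagrange polynomials $\mathcal L_j$, and put $w_j=\mathcal L_j(-b)-\mathcal L_j(-2b)$. Then
$$\sum_jw_j=0,\qquad \sum_jw_ja_j=b,\qquad \sum_j|w_j|\le\frac{2(3bd)^d}{d!}\le2(3eb)^d=p^{o(1)}.$$

With $\varpi(z)=\prod_j(z-a_j)$, Hermite's remainder formula reads
$$\ell_a-\sum_j\mathcal L_j(a)\ell_{a_j}=\frac1{2\pi\mathrm i}\oint_{|z|=12b}\frac{\varpi(a)\,\ell_z}{\varpi(z)(z-a)}\,dz.$$
For $|a|\le2b$, the right side has norm at most $1.2\,(3/11)^{d+1}e^{648k^2}\le e^{-50k^2}$. Hence $\|\sum_jw_j\ell_{a_j}\|_2\le2e^{-3k}$.

Let the prior $\pi_\pm$ put mass $e^kp^{-1/2}\max(\pm w_j,0)$ at $a_j$ and its remaining mass at zero. For large $p$, the remaining mass is at least $1/2$. Both mixture densities are then at least $1/2$, so their chi-square divergence is at most $8e^{-4k}/p$.

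Draw the $p$ group indices independently from $\pi_+$ or from $\pi_-$. The distance between the two laws of the data tends to zero. The prior means of $\bar\delta$ differ by $be^kp^{-1/2}=3ke^k/\sqrt n$, whereas its prior standard deviations are at most $p^{-1/2}$. Consider the test that selects the prior mean nearest to $\tilde\delta$. Outside an event of vanishing probability, it is correct whenever $\sqrt n|\tilde\delta-\bar\delta|<e^k$. Its two error probabilities sum to at least $1-o(1)$, which proves the claim. ∎

**Proof of Theorem 4.** We first note that if $\alpha_n\to\alpha$ and $\nu_n'/\nu_n\to1$, then
$$\Pi_{\alpha_n}(r_n,\nu_n')-\Pi_\alpha(r_n,\nu_n)\to0.\tag{S.7}$$
It suffices to check subsequences of two kinds. If $r_n$ is constant and $\nu_n$ converges in $[0,\infty]$, use continuity. If $r_n\to\infty$ and $\nu_n/\sqrt{2r_n}\to x\in[0,\infty]$, both terms tend to $\Phi\{x-\Phi^{-1}(1-\alpha)\}$.

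(a) Under the product law in Theorem 1, the conditional law of $T_W$ given $\hat\Lambda$ is $\chi^2(r,\hat\nu)$. Here $\hat\nu$ is $\nu(\theta)$ with $\hat\Lambda$ in place of $J(\theta)$. It vanishes under the null. On the event (3.3), $|\hat\nu-\nu(\theta)|\le C\rho\,\nu(\theta)$. Apply (S.7).

(b) Write $J_0=J(\theta_0)$. Draw $J_0^{1/2}u$ uniformly from the sphere of radius $\sqrt{\nu_n}$ in the column space of $J_0^{-1/2}\mathbf C^{*\prime}$. Then
$$(\mathbf C^*u)'(\mathbf C^*J_0^{-1}\mathbf C^{*\prime})^{-1}\mathbf C^*u=\nu_n.$$

A uniform unit vector $U$ in $\mathbb R^r$ satisfies $P(|w'U|>x\|w\|)\le2e^{-rx^2/2}$. By (3.2) and a union bound, $\|u\|_X=O(\sqrt{hL})$ with prior probability tending to one. On that event, Theorem 2 applies, $\theta_0+u\in\Theta(B)$, and $\nu(\theta_0+u)/\nu_n\to1$ uniformly.

Compose the given test with the kernel of Theorem 2. This gives a test in the Gaussian model with level $\alpha+o(1)$ at $u=0$ and the same average power up to $o(1)$. By rotation invariance, the likelihood ratio of the prior mixture is an increasing function of the usual chi-square statistic. The Neyman–Pearson lemma bounds the average power by $\Pi_{\alpha+o(1)}(r,(1+C\rho)\nu_n)$. Now apply (S.7), and choose a point of the above event whose power does not exceed the average over that event. ∎

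**Proofs of the corollaries.** For Corollary 1, compute the risk conditionally on $\hat\Lambda$ under the product law in Theorem 1. For Corollary 2, couple the auxiliary randomness so that the tests based on $\hat{\mathcal S}$ and $\mathcal S$ agree whenever $\hat{\mathcal S}=\mathcal S$. Then apply Theorem 4(a). ∎

### S.2 Supporting lemmas

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent symmetric $2\times2$ matrices with $E\|Y_i\|^d\le d!\,\kappa\lambda^{d-1}$ for all $d\ge1$. With probability at least $1-n^{-2}$,*
$$\pm\sum_iV_i(Y_i-EY_i)V_i'\preceq C\big(\sqrt{\kappa\lambda hL}+\lambda hL\big)G.$$

*Proof.* We use Theorem 6.2 of Tropp (2012). It states that if $Z_i$ are independent, centered, symmetric $k\times k$ matrices with $EZ_i^d\preceq(d!/2)b^{d-2}\Sigma_i$ for all $d\ge2$, where $\Sigma_i\succeq0$, then
$$P\Big\{\lambda_{\max}\Big(\sum_iZ_i\Big)\ge x\Big\}\le k\exp\Big\{-\frac{x^2/2}{\|\sum_i\Sigma_i\|+bx}\Big\}.$$

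Put $U_i=G^{-1/2}V_i$ and $Z_i=\pm U_i(Y_i-EY_i)U_i'$. Then $\|U_i\|^2\le h$, $\sum_iU_iU_i'=I$, and
$$Z_i^d\preceq\|Y_i-EY_i\|^dh^{d-1}U_iU_i'.$$
The moment condition thus holds with $b=2\lambda h$ and $\Sigma_i=8\kappa\lambda h\,U_iU_i'$. The dimension is $p+1\le2n$, and the claim follows. ∎

For one row, let $\bar Q_v$ be the law of $\omega$ when $y\sim P_v$ and $(\iota,b)$ is drawn from (5.1). Define a signed measure
$$\mu^*(d\omega)=P_0(dy)\Big[(1-\eta)\,[\text{unit mass at }(0,0)]+1\{\iota=1\}\{\eta+W_{j(y)}(b)\}\,N(0,M^2)(db)\Big].$$
Let $\mu$ be its restriction to $\Omega=\{y\le K\sqrt L,\ |b|\le KM\sqrt L\}$. For $v\in\mathbb R^2$ and $z\in\mathbb C^2$, put
$$Q_v=e^{v'S-v'Av/2}\mu,\qquad Z(z)=\int e^{z'S-z'Az/2}\,d\mu,$$
where the prime denotes transposition without conjugation.

**Lemma 2.** *Under* (A2), *the constants $K$ and $C_1$ can be chosen so that the following hold for $\theta_0\in\Theta(2B)$ and $\|v\|\le\sqrt L/M$.*

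*(a) $|W_j(b)|\le\eta$ whenever $|b|\le KM\sqrt L$. In particular, $\mu$ is a positive measure.*

*(b) $\|Q_v-\bar Q_v\|_{\rm TV}\le n^{-4}$.*

*(c) $|Z(v+\mathrm i\xi)-1|\le n^{-4}$ for all $\xi\in\mathbb R^2$ with $\|\xi\|\le1/M$.*

*Proof.* On $\mathbb C$ we have $|\Phi(z)|\le1+|z|e^{|z|^2/2}$, so $|R_j(z)|\le Ce^{C|z|^2}$. Applying the maximum principle to $R_j(z)/z^3$ on the unit disc gives $|R_j(z)|\le C|z|^3e^{C|z|^2}$ everywhere. Hence
$$|W_j(b)|\le CM^{-3}(1+|b|/M)^3e^{Cb^2/M^4}.\tag{S.8}$$
Once $K$ is fixed, (a) follows by taking $C_1$ large.

Let $\zeta,\zeta'$ be independent standard normal variables. The law of $\zeta'+\mathrm i\zeta$ is rotation invariant, so the mean value property gives, for real $z$,
$$\int W_j(b)\,N(M^2z,M^2)(db)=E\,R_j\{z+(\zeta'+\mathrm i\zeta)/M\}=R_j(z).$$
The law $N(M^2z,M^2)$ has density $e^{zb-M^2z^2/2}$ with respect to $N(0,M^2)$. Together with (3.1), this shows that for real $v$ near zero,
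$$\text{the }y\text{-marginal of }e^{v'S-v'Av/2}\mu^*\text{ is exactly }P_v.\tag{S.9}$$

Now let $z=v+\mathrm i\xi$ lie in a small fixed ball about zero, so that $1+R_j(v_j)\ge1/2$. By (3.1), the measure $|e^{z'S-z'Az/2}|\,|\mu^*|$ is at most
$$2e^{\xi'A\xi/2}P_v(dy)\Big[[\text{unit mass at }(0,0)]+1\{\iota=1\}\{\eta+|W_j(b)|\}\,N(M^2v_j,M^2)(db)\Big].\tag{S.10}$$
We have $\|A\|\le C(1+y^2)+M^2$, and $y$ has Gaussian tails. With (S.8), this shows that $\int e^{z'S-z'Az/2}d\mu^*$ converges locally uniformly on the ball. It is analytic there, and it equals one for real $z$ by (S.9). It therefore equals one throughout the ball.

Suppose further that $\|v\|\le\sqrt L/M$ and $\|\xi\|\le1/M$. In (S.10), $b/M$ has unit variance and mean at most $\sqrt L$ in absolute value. Also $e^{\xi'A\xi/2}\le Ce^{Cy^2/M^2}$. By (S.8), the weight multiplying each probability measure in (S.10) has $L^2$ norm at most $CL^{3/2}$. Each of these probability measures gives $\Omega^c$ mass at most $Cn^{-cK^2}$ when $K$ is large. By the Cauchy–Schwarz inequality, we can fix $K$ so that
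$$\int_{\Omega^c}|e^{z'S-z'Az/2}|\,d|\mu^*|\le n^{-4}.$$
This proves (c).

Taking $\xi=0$ and using (S.9), the $y$-marginal of $Q_v$ is within $n^{-4}$ of $P_v$. Wherever that marginal has mass, $Q_v$ and $\bar Q_v$ have the same conditional law given $y$. This proves (b). ∎

**Lemma 3.** *In the setting of Lemma 2, let $m_0=16M^2L$. Then $\|A\|\le2M^2$ on $\Omega$, and*
$$\Big\|\int_\Omega N\{S+(m_0I_2-A)v,\ m_0I_2-A\}\,d\bar Q_v-N(m_0v,m_0I_2)\Big\|_{\rm TV}\le CLn^{-4}.$$

*Proof.* On $\Omega$, $\|A\|\le C(1+K^2L)+M^2\le2M^2$. By Lemma 2(b), we may replace $\bar Q_v$ by $Q_v$. Let $g_1$ be the density of the resulting mixture, and $g_0$ that of $N(m_0v,m_0I_2)$. The Fourier transform of $g_1-g_0$ is
$$e^{\mathrm im_0\xi'v-m_0\|\xi\|^2/2}\{Z(v+\mathrm i\xi)-1\}.$$

For $\|\xi\|\le1/M$, use Lemma 2(c). Elsewhere, use $|Z(v+\mathrm i\xi)|\le2e^{M^2\|\xi\|^2}$. Fourier inversion gives
$$\sup|g_1-g_0|\le\frac C{m_0}\big(n^{-4}+e^{-m_0/(4M^2)}\big)\le\frac{C}{m_0n^4}.$$

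The disc of squared radius $8m_0L$ about $m_0v$ contains all but $n^{-4}$ of the mass of $g_0$. Hence $\int(g_0-g_1)_+\le CLn^{-4}$. The total masses of $g_0$ and $g_1$ differ by at most $n^{-4}$, and the result follows. ∎
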